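# One or Two Extra Players? The Size of Objective-Independent Reductions of Linearly Constrained GNEPs to NEPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Nash equilibrium problem can often be turned into a standard one by adding a player who prices the coupling constraints. We ask whether anything is gained by adding more than one. We consider smooth convex objectives and polyhedral constraints that are shared or leave every player feasible. Our reductions are independent of the objectives, keep the original strategy sets, and use extra players who solve linear problems and charge linear prices. If the coupling polytopes can be separated in polynomial time, two extra players of polynomial size recover exactly the original equilibria, whatever the number of facets. For an explicit example with $n$ variables, a single extra player needs size $2^{\Omega(\sqrt n)}$, and so does any monotone game among several extra players. For polynomially separable classes, one extra player can be constructed in polynomial time if and only if extended formulations of the tangent cones at vertices can. This condition holds for matching polytopes, despite their exponential extension complexity.

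*Key words and phrases.* Generalized Nash equilibrium problems, Reformulation, Extended formulations, Separation, Matching polytope.

## 1. Introduction

In a Nash equilibrium problem (NEP), the rivals of a player affect her costs. In a generalized Nash equilibrium problem (GNEP), they also affect which strategies she may use. A classic way to pass from the second model to the first is to drop the coupling constraints and add a fictitious player who puts a price on them. Lefebvre, Salas, and Schmidt (2025) show that, under feasibility and regularity assumptions, one such player with a compact strategy set recovers all equilibria and preserves linearity or smooth convexity.

Their extra player owns one multiplier per constraint. Many natural coupling sets, however, have exponentially many facets. For instance, if each node of a radio network can use only one link at a time, the achievable link rates form the matching polytope of the network (Hajek and Sasaki 1988). Must the extra player then be exponentially large, and would a second one help? At first sight a second one seems useless, because several multiplier players can be merged into one.

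### 1.1. Our Contributions

We answer these questions for games with smooth convex objectives and polyhedral constraints that are either shared or always feasible. We retain three features of the reduction of Lefebvre et al. (2025): the original players get no new variables, the extra players solve linear problems and charge linear prices, and only the penalty parameter depends on the objectives. In this setting, we prove the following.

(i) The size of a single extra player is at least, up to one, the extension complexity of the players' tangent cones at interior strategies. The same holds for any number of extra players whose game is monotone (Theorem 3.1). This yields a lower bound of $2^{\Omega(\sqrt n)}$ for polynomially separable constraints in $n$ variables (Corollary 3.1).

(ii) For all polynomially separable constraints, a reduction with two extra players can be computed in polynomial time (Theorem 5.2). It rests on a result of independent interest. For a polynomially separable polytope, there is a two-player game of polynomial size, parameterized by a real objective vector, whose equilibria project exactly onto the optimal face (Theorem 5.1).

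(iii) For a polynomially separable class, reductions with one extra player can be computed in polynomial time if and only if extended formulations of the tangent cones at vertices can (Theorem 6.1).

The complete graph on $r$ nodes separates the three resulting types of reductions by their sizes.

| Coupling constraint | One multiplier per constraint | Best single extra player | Two extra players |
|---|---|---|---|
| Matching polytope (Corollary 6.1) | $2^{\Omega(r)}$ | polynomial | polynomial |
| Perfect matching cone (Corollary 3.1) | $2^{\Omega(r)}$ | $2^{\Omega(r)}$ | polynomial |

For shared constraints, our reductions do not need the feasibility assumption of Lefebvre et al. (2025).

### 1.2. Literature Review

Price-setting players go back to Arrow and Debreu (1954). A player who controls common multipliers is a standard tool for variational equilibria; see, e.g., Tatarenko and Kamgarpour (2019). Ba and Pang (2022) study exact nonsmooth penalties for GNEPs, and Lefebvre et al. (2025) replace such a penalty by one extra player. These works take an explicit list of constraints. We are not aware of earlier lower bounds on the size of the extra player, or of a separation between one and two extra players.

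Extended formulations are the usual remedy for long lists of constraints, but they fail for matching (Rothvoss 2017). Ventura and Eisenbrand (2003) show that the tangent cones of the perfect matching polytope nevertheless have small formulations. Walter and Weltge (2019) show that those of the odd-cut polyhedron do not. We show that this local complexity governs the size of a single extra player. The last step of our lower bound is the duality argument of Martin (1991).

Several models avoid the barrier of extension complexity. Avis et al. (2019) simulate algorithms by small linear programs whose objective encodes the binary digits of the input. Our extra players instead receive a real vector. Hertrich and Loho (2024) introduce virtual extended formulations, which express an optimal value as the difference of two linear programs; see also Black et al. (2026). The preprint *Virtual extended formulations from efficient optimization* (2026) derives small such formulations, and exact neural networks, from efficient algorithms, in particular for matching. Our upper bounds are in the same spirit. However, we need the whole optimal face and not only its value, and Theorem 3.1 shows that two small independent linear programs cannot deliver it in general.

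Our two-player construction uses game gadgets as in Daskalakis et al. (2009) and a variant of the imitation games of McLennan and Tourky (2010). Its closest relative is the linear-OPT-gate of Filos-Ratsikas et al. (2023), which exactly solves programs with explicitly listed linear constraints inside a fixed-point circuit. Papadimitriou et al. (2023) treat general convex constraints, but for approximate equilibria. To be exact for implicit constraints, we combine the decomposition of Frank and Tardos (1987) with a feedback variable that resolves ties.

### 1.3. Organization of the Paper

Section 2 defines reductions and their size, and Section 3 proves the lower bound. Section 4 gives a sufficient condition for exactness. We verify it for two extra players in Section 5 and for one extra player in Section 6. Section 7 concludes.

## 2. Problem Statement

Player $\nu\in[N]$ chooses $x^\nu$ from a non-empty polytope $X^\nu\subseteq[0,1]^{n_\nu}$. We put $n:=\sum_\nu n_\nu$ and $X:=\prod_\nu X^\nu$. Her coupling constraints are given by a non-empty polytope $C_\nu\subseteq[0,1]^n$. With $K^\nu(x^{-\nu}):=\{y:(y,x^{-\nu})\in C_\nu\}$, she solves

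$$\min_{x^\nu}\ \{\theta_\nu(x^\nu,x^{-\nu}) : x^\nu\in X^\nu\cap K^\nu(x^{-\nu})\}.$$

The objectives $\theta=(\theta_\nu)_\nu$ are *admissible* if each $\theta_\nu$ is continuously differentiable near $X$ and convex in $x^\nu$. A profile is *feasible* if it lies in $X\cap\bigcap_\nu C_\nu$. The set of equilibria is denoted by $\mathcal E_{\rm GNEP}$.

**Standing Assumption.** One of the following holds.

- (F) The set $X^\nu\cap K^\nu(x^{-\nu})$ is non-empty for all $\nu\in[N]$ and $x\in X$.
- (S) The constraints are shared, i.e., $C_1=\dots=C_N=:C$, and $C\cap X\ne\emptyset$.

**Definition 2.1.** A *price game with $k$ extra players* consists of non-empty polytopes $U^1,\dots,U^k$, affine maps $F_1,\dots,F_k$, and linear maps $p_1,\dots,p_N$. Given $\theta$ and $\rho>0$, the original and the extra players solve, respectively,

$$\min_{x^\nu\in X^\nu}\ \theta_\nu(x^\nu,x^{-\nu})+\rho\,p_\nu(u)^\top x^\nu,\qquad \max_{u^j\in U^j}\ F_j(x,u^{-j})^\top u^j .$$

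Let $\mathcal E^\rho_{\rm NEP}$ be the set of equilibria of this NEP. The price game is a *reduction* if, for every admissible $\theta$, we have $\mathcal E_{\rm GNEP}=\operatorname{proj}_x(\mathcal E^\rho_{\rm NEP})$ for all sufficiently large $\rho$. Its *size* is the total number of inequalities describing $U^1,\dots,U^k$. Equations are not counted.

For $m$ affine coupling constraints, the game of Lefebvre et al. (2025) has this form, with $k=1$ and $U^1=[0,1]^m$, after terms that do not depend on a player's own variables are dropped.

For fixed $x$, let $R(x)$ be the set of equilibria of the game among the extra players. It is non-empty by Kakutani's theorem. Write $N_S(y)$ for the normal cone of $S$ at $y$. By convexity, $x\in\mathcal E_{\rm GNEP}$ if and only if $x$ is feasible and

$$-\nabla_{x^\nu}\theta_\nu(x)\in N_{X^\nu\cap K^\nu(x^{-\nu})}(x^\nu)\quad\text{for all }\nu. \tag{1}$$

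Likewise, $x\in\operatorname{proj}_x(\mathcal E^\rho_{\rm NEP})$ if and only if $x\in X$ and some $u\in R(x)$ satisfies

$$-\nabla_{x^\nu}\theta_\nu(x)\in\rho\,p_\nu(u)+N_{X^\nu}(x^\nu)\quad\text{for all }\nu. \tag{2}$$

**Definition 2.2.** A class of non-empty rational polytopes, each encoded by a string, is *tractable* if the following two conditions hold.

- The dimension, and the encoding length of each inequality in some linear description, are polynomially bounded in the length of the string.
- The separation problem is solvable in polynomial time.

Under the first condition, separation and linear optimization are polynomially equivalent. For a tractable class, one can also compute an optimal vertex in polynomial time, and write a rational point of a polytope in $\mathbb R^d$ as a convex combination of at most $d+1$ vertices (Grötschel et al. 1988, Sections 6.4 and 6.5). The input of our algorithms consists of $n_1,\dots,n_N$ and the strings for $C_1,\dots,C_N$ in case (F), or for $C$ in case (S).

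**Notation.** The tangent cone of a polyhedron $S$ at $y\in S$ is $T_S(y):=\operatorname{cone}(S-y)$. An *extended formulation* of $S$ is a linear system whose solution set projects onto $S$, and $\operatorname{xc}(S)$ is the least number of inequalities in one. We write $\|\cdot\|$ for the maximum norm, $a^\pm:=\max\{0,\pm a\}$, and $\operatorname{clip}_I$ for the projection onto an interval $I$.

We use the error bound of Hoffman (1952): the distance from a point to a non-empty polyhedron $\{y:Ay\le b\}$ is at most its largest constraint violation times a constant that depends only on $A$. We also use the following fact. If $\Gamma\ge2$ and $a_1,\dots,a_m$ are integers, not all zero, with $|a_i|\le\Gamma/2$, then

$$\textstyle\sum_i a_i\Gamma^{-i}\ \text{ has the sign of the first nonzero }a_i. \tag{3}$$

## 3. A Lower Bound for One Extra Player

The responses of a single extra player form a convex set. We show that this property alone can force a reduction to be large.

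**Lemma 3.1.** *If a price game has size $s$ and $R(x)$ is convex, then $R(x)$ is a polytope with $\operatorname{xc}(R(x))\le s$.*

*Proof.* With $U:=\prod_jU^j$ and $F:=(F_j)_j$, we have $R(x)=\{u\in U:F(x,u)\in N_U(u)\}$. Let $\bar u$ be a relative interior point of $R(x)$, and let $G$ be the smallest face of $U$ containing it. By convexity, $R(x)\subseteq G$, and all relative interior points of $R(x)$ have the same smallest face $G$. Thus $F(x,u)\in N_U(\bar u)$ holds at these points and, by continuity, on all of $R(x)$. Since $N_U(\bar u)\subseteq N_U(u)$ for all $u\in G$, we get

$$R(x)=\{u\in G: F(x,u)\in N_U(\bar u)\}.$$

Suppose that $s'$ inequalities are tight at $\bar u$. Then $G$ is described by $s-s'$ inequalities and some equations, and $N_U(\bar u)$ by $s'$ non-negative and some free multipliers. As $F$ is affine, the claim follows. □

**Lemma 3.2.** *Consider a reduction and a feasible $x$ for which $R(x)$ is convex. Then, for all $\nu$,*

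$$T_{X^\nu\cap K^\nu(x^{-\nu})}(x^\nu)=\{d\in T_{X^\nu}(x^\nu): p_\nu(u)^\top d\le0\text{ for all }u\in R(x)\}. \tag{4}$$

*Proof.* Let $\mathcal N$ be the product of the normal cones in (1), and put $D:=p(R(x))+N_X(x)$ with $p:=(p_\nu)_\nu$. For $c\in\mathbb R^n$, take the objectives $\theta_\nu(x)=-(c^\nu)^\top x^\nu$. By (1) and (2), we have $c\in\mathcal N$ if and only if $c\in\rho D$ for all large $\rho$.

The choice $c=0$ gives $0\in D$. Since $D$ is convex, the sets $\rho D$ increase with $\rho$, so $\mathcal N=\bigcup_{\rho>0}\rho D$. Taking polar cones, the product of the players' tangent cones equals

$$\{d\in T_X(x):p(u)^\top d\le0\text{ for all }u\in R(x)\}.$$

Setting all blocks but the $\nu$th to zero yields (4). □

**Theorem 3.1.** *Consider a reduction of size $s$, a feasible $x$, and a player $\nu$ with $x^\nu\in\operatorname{int}(X^\nu)$. If $R(x)$ is convex, then*

$$s\ge\operatorname{xc}\big(T_{X^\nu\cap K^\nu(x^{-\nu})}(x^\nu)\big)-1 .$$

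*This applies whenever $k=1$ and, for any $k$, whenever $-F(x,\cdot)$ is monotone.*

*Proof.* By Lemma 3.1, we can write $p_\nu(R(x))=\{Gy:Ay\le b,\ By=e\}$, where the system is feasible and has at most $s$ inequalities. By linear programming duality, $p_\nu(u)^\top d\le0$ holds on $R(x)$ if and only if there are $\pi$ and $\eta$ with

$$A^\top\pi+B^\top\eta=G^\top d,\qquad b^\top\pi+e^\top\eta\le0,\qquad\pi\ge0. \tag{5}$$

Since $T_{X^\nu}(x^\nu)=\mathbb R^{n_\nu}$, Lemma 3.2 shows that (5) is an extended formulation of the tangent cone. It has at most $s+1$ inequalities.

For $k=1$, the set $R(x)$ is a face of $U^1$. In the monotone case, it is the solution set of a monotone variational inequality and hence convex (Facchinei and Pang 2003, Theorem 2.3.5). □

The monotone case includes extra players who do not interact, as well as two extra players whose interaction is zero-sum.

For even $r$, let $P_r\subseteq\mathbb R^E$ be the perfect matching polytope of the complete graph on $[r]$. Rothvoss (2017) proves that $\operatorname{xc}(P_r)=2^{\Omega(r)}$.

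**Corollary 3.1.** *Let $N=2$ and $X^1=X^2=[0,1]^E$, so that $n=r(r-1)$, and let the players share the constraint*

$$C=\{x\in[0,1]^n: x^1-x^2\in\operatorname{cone}(P_r)\}.$$

*These polytopes form a tractable class, and both (F) and (S) hold. Every reduction with one extra player, or with a monotone game among the extra players, has size $2^{\Omega(r)}=2^{\Omega(\sqrt n)}$.*

*Proof.* Copying the rival is always feasible, which gives (F) and (S). Write $y(\delta(S))$ for the sum of $y$ over the edges leaving $S$. By Edmonds (1965), $\operatorname{cone}(P_r)$ consists of the $y\ge0$ with $y(\delta(S))\ge y(\delta(\{1\}))$ for all sets $S$ of odd size, with equality for singletons. These constraints can be separated in polynomial time (Padberg and Rao 1982).

At $x=(\frac12,\dots,\frac12)$, the tangent cone of player 1 is $\operatorname{cone}(P_r)$. Adding the equation $y(\delta(\{1\}))=1$ to an extended formulation of this cone gives one of $P_r$. Now apply Theorem 3.1. □

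## 4. Prices from Valid Inequalities

We next state a sufficient condition for a price game to be a reduction. Write $\hat x:=(x,1)$. For a non-empty polyhedron $C\subseteq\mathbb R^n$, let

$$V(C):=\{v\in\mathbb R^{n+1}:v^\top\hat y\le0\text{ for all }y\in C\}$$

be its cone of valid inequalities. We call $v$ *tight* at $x$ if $v^\top\hat x=0$.

**Definition 4.1.** A game among extra players with linear outputs $v_1(u),\dots,v_N(u)\in\mathbb R^{n+1}$ *prices* $C$ if there is $\kappa>0$ such that the following hold for all $x\in[0,1]^n$.

- (a) For all $u\in R(x)$ and all $\nu$, we have $v_\nu(u)\in V(C)$ and $v_\nu(u)^\top\hat x\ge\kappa\operatorname{dist}(x,C)$.
- (b) If $x\notin C$ and $u\in R(x)$, then $v_1(u)=\dots=v_N(u)$.
- (c) If $x\in C$, then any $v_1,\dots,v_N\in V(C)$ that are tight at $x$ and have norm at most $1/(2N)$ are the outputs of some $u\in R(x)$.

In case (S), we take one game that prices $C$, and we let $p_\nu(u)$ be the $x^\nu$-block of $v_\nu(u)$. In case (F), we take one game for each $C_\nu$, and we let $p_\nu$ be the $x^\nu$-block of the $\nu$th output of the $\nu$th game. Extra player $j$ then plays role $j$ in all $N$ games and receives the sum of the payoffs. This keeps the number of extra players unchanged, and $R(x)$ is the product of the $N$ response sets.

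**Lemma 4.1.** *In both cases, the resulting price game is a reduction.*

*Proof.* Fix an admissible $\theta$, and let $\Lambda$ bound $\sum_\nu\|\nabla_{x^\nu}\theta_\nu\|_1$ on $X$. Fix linear descriptions of all $X^\nu$ and $C_\nu$.

First, let $x$ be feasible. By (a), the outputs are valid and tight at $x$. Hence $p_\nu(u)$ is normal to $K^\nu(x^{-\nu})$ at $x^\nu$ for all $u\in R(x)$, so (2) implies (1).

Conversely, assume (1). By Carathéodory's theorem, $-\nabla_{x^\nu}\theta_\nu(x)$ is a non-negative combination of linearly independent $x^\nu$-blocks of tight rows of $X^\nu$ and $C_\nu$. There are finitely many such sets of rows, so the coefficients are at most a constant times $\Lambda$. Let $\rho v_\nu$ be the corresponding combination of the full rows of $C_\nu$. Then $v_\nu\in V(C_\nu)$ is tight at $x$, and $\|v_\nu\|\le1/(2N)$ once $\rho$ exceeds a threshold independent of $x$. Now (c) gives (2).

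Second, let $x\in X$ be infeasible and let $u\in R(x)$. In case (F), pick $\nu$ with $\delta:=\operatorname{dist}(x,C_\nu)>0$. Hoffman's bound gives $y\in X^\nu\cap K^\nu(x^{-\nu})$ with $\|y-x^\nu\|\le H\delta$, where $H$ is independent of $x$. Since $v_\nu(u)$ is valid at $(y,x^{-\nu})$, property (a) yields $p_\nu(u)^\top(y-x^\nu)\le-\kappa\delta$. Thus

$$\big(\nabla_{x^\nu}\theta_\nu(x)+\rho\,p_\nu(u)\big)^\top(y-x^\nu)\le(\Lambda H-\rho\kappa)\delta,$$

and (2) fails for $\rho>\Lambda H/\kappa$.

In case (S), put $\delta:=\operatorname{dist}(x,C)$ and choose $y\in C\cap X$ with $\|y-x\|\le H\delta$. By (b), all outputs equal one vector $v$. Hence

$$\sum_\nu\big(\nabla_{x^\nu}\theta_\nu(x)+\rho\,p_\nu(u)\big)^\top(y^\nu-x^\nu)\le\Lambda H\delta+\rho\,v^\top(\hat y-\hat x)\le(\Lambda H-\rho\kappa)\delta .$$

Again, (2) fails for $\rho>\Lambda H/\kappa$. □

One extra player, possibly a very large one, can always price $C$. She chooses $w$ from the polytope

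$$W(C):=\Big\{(w_0,\dots,w_N)\in V(C)^{N+1}:\ \|w_0\|+2\sum_{\nu=1}^N\|w_\nu\|\le1\Big\},$$

maximizes $\sum_{\nu=0}^Nw_\nu^\top\hat x$, and outputs $v_\nu:=w_0+w_\nu$. The factor 2 makes the prices common at infeasible profiles while allowing individual prices at feasible ones. Put $\delta_C(x):=\max\{v^\top\hat x:v\in V(C),\ \|v\|\le1\}$.

**Lemma 4.2.** *For every non-empty polyhedron $C$, this player prices $C$. Moreover, each of her best responses satisfies $v_\nu^\top\hat x=\delta_C(x)$ for all $\nu$.*

*Proof.* We have $\delta_C=0$ on $C$, and $\delta_C\ge\kappa\operatorname{dist}(\cdot,C)$ for some $\kappa>0$ by Hoffman's bound. The payoff is at most

$$\delta_C(x)\sum_{\nu=0}^N\|w_\nu\|\le\delta_C(x)\Big(1-\sum_{\nu=1}^N\|w_\nu\|\Big),$$

and the value $\delta_C(x)$ is attained using $w_0$ alone. If $x\notin C$, every best response therefore has $w_1=\dots=w_N=0$ and $w_0^\top\hat x=\delta_C(x)$. If $x\in C$, the best responses are the points of $W(C)$ whose components are all tight. These include $(0,v_1,\dots,v_N)$ for any vectors as in (c). □

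## 5. Two Extra Players

We now replace the player of Lemma 4.2 by two small ones. A *threshold system* has variables $y_j\in[\underline y_j,\overline y_j]$, each with an affine *form* $L_j(y,c)$, where $c$ is a parameter. A vector $y$ is a *solution* if, for all $j$,

$$L_j(y,c)>0\implies y_j=\overline y_j,\qquad L_j(y,c)<0\implies y_j=\underline y_j .$$

**Lemma 5.1.** *The solutions of a threshold system are exactly the $y$-parts of the equilibria of the two-player game*

$$\max_{\underline y\le y\le\overline y}\ z^\top y,\qquad\max_{-1\le z\le1}\ L(y,c)^\top z .$$

*In particular, a solution exists for every $c$.*

*Proof.* In an equilibrium, $L_j>0$ forces $z_j=1$ and hence $y_j=\overline y_j$. The case $L_j<0$ is symmetric. Conversely, a solution $y$ together with $z_j=\operatorname{sign}L_j(y,c)$ is an equilibrium. Equilibria exist by Kakutani's theorem. □

Suppose that the forms of some variables involve no other variables. Then every solution of this subsystem extends to the whole system, by Lemma 5.1 applied to the remaining variables.

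We use the following *gates*.

- A variable $y\in I$ with form $a-y$, where $a$ is affine in the other variables and $c$, equals $\operatorname{clip}_I(a)$. All variables and parameters will be bounded, so suitable intervals $I$ give affine maps, maxima, minima, and absolute values. They therefore also give Boolean circuits on inputs in $\{0,1\}$.
- If $|a|\le M$ and $b\in\{0,1\}$, then $ba=\min\{Mb,\max\{-Mb,a\}\}$. Hence a real variable can be multiplied by an integer whose binary digits are variables. Signed integers are written as differences of non-negative ones.
- If $|a|\le M$ and $e\ge1$ is such an integer, a variable $y\in[-M,M]$ with form $a-ey$ equals $a/e$. Here $ey$ is computed by the previous gate.

If some digit is fractional, the last two gates return values that are bounded but otherwise meaningless. Fractional digits arise when a comparison is tied. We deal with ties in two steps. The first is a version of the method of Frank and Tardos (1987) that accepts either answer to a tied comparison.

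**Lemma 5.2.** *Let $P\subseteq\mathbb R^d$ belong to a tractable class. There are a polynomially bounded $m$ and a polynomial-time algorithm that maps each $\sigma\in\{0,1\}^m$ to a vertex $v(\sigma)$ of $P$ and to vectors $h_1,\dots,h_m\in\mathbb Z^d\setminus\{0\}$, where $h_l$ depends only on $\sigma_1,\dots,\sigma_{l-1}$, with the following property. If $\sigma$ is consistent with $c\in\mathbb R^d$, meaning that $(2\sigma_l-1)h_l^\top c\ge0$ for all $l$, then $v(\sigma)$ maximizes $c^\top v$ over $P$.*

*Proof.* We describe an algorithm that asks for the signs of rational linear forms in $c$ and reads the answers "$\ge0$" or "$\le0$" from $\sigma$. Forms are scaled to be integral. A zero form is replaced by a dummy question whose answer is ignored. Dummy questions also pad every run to the same length $m$.

Choose an integer $\Delta\ge1$ of polynomial encoding length such that every difference of vertices of $P$ is a positive multiple of an integer vector $h$ with $\|h\|_1\le\Delta$. Put $Q:=2^{d^2}(4\Delta)^d$. Start with $c^1:=c$ and $J_1:=[d]$. At the beginning of phase $i\in[d]$, the vector $c^i$ is a known linear function of $c$ and is supported on $J_i$. The phase has four steps.

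1. By pairwise comparisons, find $j\in J_i$ and $s\in\{-1,1\}$ with $sc^i_j=\|c^i\|$.
2. By bisection against multiples of $sc^i_j$, find a rational $a\in[-1,1]^d$, supported on $J_i$, with $a_j=s$ and $\big\|c^i-\|c^i\|a\big\|\le\|c^i\|/(4\Delta Q)$.
3. Compute an integer $1\le q\le Q$ and $g^i\in\mathbb Z^d$ with $\|qa-g^i\|\le1/(4\Delta)$. This takes polynomial time by Lenstra et al. (1982, Proposition 1.39). Then $g^i$ is supported on $J_i$, $g^i_j=qs$, and $\|g^i\|\le Q$.
4. Put $\alpha_i:=sc^i_j/q$, $\ c^{i+1}:=c^i-\alpha_ig^i$, and $J_{i+1}:=J_i\setminus\{j\}$.

Finally, let $v(\sigma)$ be a vertex maximizing $\bar c:=\sum_i(2\Delta Q)^{-i}g^i$. The map $c\mapsto c^i$ is a product of at most $d$ matrices of polynomial encoding length. Hence the algorithm takes polynomial time for every $\sigma$.

Let $\sigma$ be consistent with $c$. Steps 1 and 2 use only weak inequalities, so their conclusions hold, even if $c^i=0$. Thus $\alpha_i\ge0$ and $c^{d+1}=0$, which gives $c=\sum_i\alpha_ig^i$. Moreover,

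$$\|c^{i+1}\|\le\frac{\alpha_iq}{4\Delta Q}+\frac{\alpha_i}{4\Delta}\le\frac{\alpha_i}{2\Delta}.$$

Let $h\in\mathbb Z^d$ satisfy $\|h\|_1\le\Delta$ and $h^\top c>0$, and let $i$ be the first index with $h^\top g^i\ne0$. Then

$$0<h^\top c=\alpha_ih^\top g^i+h^\top c^{i+1}\le\alpha_i\big(h^\top g^i+\tfrac12\big).$$

Hence $h^\top g^i\ge1$, and (3) gives $h^\top\bar c>0$. A vertex that is better than $v(\sigma)$ for $c$ would thus also be better for $\bar c$, which is impossible. □

The second step provides fixed directions along which ties can be escaped at every scale.

**Lemma 5.3.** *Let $H\ge1$ be an integer and put $\Gamma:=2\,d!\,H^{d+1}$. Define $\gamma^1,\dots,\gamma^{d+1}\in\mathbb Q^d$ by $\gamma^i_j:=\Gamma^{-((i-1)d+j)}$. For every $c\in\mathbb R^d$ and every $t>0$, there is an index $i$ such that $h^\top(c+t\gamma^i)\ne0$ for all $h\in\mathbb Z^d$ with $0<\|h\|\le H$.*

*Proof.* Otherwise, there are such vectors $h^1,\dots,h^{d+1}$ with $(h^i)^\top(c+t\gamma^i)=0$. By Cramer's rule, $\sum_ia_ih^i=0$ for some integers $a_i$, not all zero, with $|a_i|\le d!\,H^d$. Combining the equations with these coefficients and dividing by $t$ gives $\sum_{i,j}a_ih^i_j\gamma^i_j=0$. The integers $a_ih^i_j$ are not all zero and are at most $\Gamma/2$ in absolute value. This contradicts (3). □

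**Theorem 5.1.** *Given $P\subseteq\mathbb R^d$ from a tractable class, one can compute in polynomial time a threshold system and a linear output map such that, for every $c\in[-1,1]^d$, the set of outputs of all solutions is exactly $\operatorname{arg\,max}_{v\in P}c^\top v$.*

*Proof.* Let $H$ be a bound of polynomial encoding length on all $\|h_l\|$ in Lemma 5.2, and take the vectors $\gamma^i$ from Lemma 5.3. Let $D$ be an integer of polynomial encoding length with $D\ge\max_{v\in P}\|v\|_1$. The optimal value $f:=\max_{v\in P}c^\top v$ lies in $[-D,D]$.

*Step 1: Running the algorithm.* We use $2d+2$ copies. Copy $i$ has variables $r_{il}\in[0,1]$ for $l\in[m]$, and gates that compute

$$\sigma^i_l:=\operatorname{clip}_{[0,1]}(5r_{il}-2),\qquad b_i:=\min_l|2r_{il}-1| .$$

If $b_i\ge1/5$, then $\sigma^i$ is binary. In that case, $\sigma^i_l=1$ implies $r_{il}>0$, and $\sigma^i_l=0$ implies $r_{il}<1$.

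We add one variable $t\in[0,1]$ with the form

$$\tfrac12-\max_{i\le d+1}b_i .$$

For $i\le d+1$, the form of $r_{il}$ is the output of gates that compute $h_l^\top(c+t\gamma^i)$ from $c$, $t$, and $\sigma^i_1,\dots,\sigma^i_{l-1}$. For $i>d+1$, the form of $r_{il}$ is zero, so these variables are free.

Consider any solution, and suppose that $t>0$. Take the index $i$ from Lemma 5.3. By induction on $l$, the form of $r_{il}$ is computed correctly and is nonzero, so $r_{il}\in\{0,1\}$. Thus $b_i=1$. The form of $t$ is then negative, which forces $t=0$, a contradiction.

Hence $t=0$ in every solution. The form of $t$ is therefore non-positive, so some $i\le d+1$ has $b_i\ge1/2$. For this copy, $\sigma^i$ is binary, the form of $r_{il}$ equals $h_l^\top c$ for every $l$, and $\sigma^i$ is consistent with $c$. By Lemma 5.2, the vertex $v(\sigma^i)$ is optimal.

*Step 2: Selecting optimal copies.* For each copy, a circuit computes numerators and a positive common denominator of $v(\sigma^i)$. Further gates compute

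$$q_i:=\operatorname{clip}_{[0,1]}(5b_i-1),\qquad s_i:=\operatorname{clip}_{[-D,D]}\big(c^\top v(\sigma^i)\big)-(2D+1)(1-q_i).$$

If $q_i=0$, then $s_i\le-D-1<f$, whatever the gates for $c^\top v(\sigma^i)$ return. If $q_i>0$, then $\sigma^i$ is binary and $s_i\le f$, with equality exactly if $q_i=1$ and $v(\sigma^i)$ is optimal. Step 1 thus gives $\max_is_i=f$.

Add variables $\lambda_i\in[0,1]$ with forms $s_i-\mu$, and a variable $\mu\in[-3D-2,D+1]$ with form $\sum_i\lambda_i-1$. If $\sum_i\lambda_i>1$, then $\mu=D+1$ and all $\lambda_i$ vanish. If $\sum_i\lambda_i<1$, then $\mu=-3D-2$ and all $\lambda_i$ equal 1. Both cases are contradictory, so $\sum_i\lambda_i=1$.

If $\lambda_i>0$, then $s_i\ge\mu$. An index $j$ with $s_j>s_i$ would then have $\lambda_j=1$, which is impossible. Hence $\lambda_i>0$ implies $s_i=f$.

*Step 3: The output.* Compute $\lambda_iv(\sigma^i)$ by gates, and truncate each coordinate to $[-D\lambda_i,D\lambda_i]$ by a maximum and a minimum. The output is the sum of these vectors. A copy with $\lambda_i=0$ contributes zero, and all other copies are evaluated correctly. The output is therefore a convex combination of optimal vertices.

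Conversely, write a given optimal point as a convex combination of $d+1$ optimal vertices, with repetitions allowed. Every vertex equals $v(\sigma)$ for some $\sigma$: take an objective that exposes it and answer truthfully. Choose any solution of the subsystem formed by $t$ and the first $d+1$ copies. In the remaining copies, set the free variables to the strings of the chosen vertices. Use the convex coefficients as their $\lambda_i$, put $\lambda_i=0$ for $i\le d+1$, and put $\mu=f$. After the gates are filled in, this is a solution with the given output. □

**Remark 5.1.** The variable $t$ vanishes in every solution, so the perturbation causes no error. Its role is to exclude the states in which every copy is stuck at a tie.

**Theorem 5.2.** *Let the Standing Assumption hold, and let the coupling polytopes belong to a tractable class. Then a reduction with two extra players, whose strategy sets are boxes, can be computed in polynomial time.*

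*Proof.* The polytopes $W(C)$ form a tractable class. Indeed, $V(C)$ is described by the vertices of $C$ and is separated by optimizing over $C$. The norm constraint is described by inequalities with coefficients in $\{0,\pm1,\pm2\}$ and is separated by inspection.

Apply Theorem 5.1 to $P=W(C)$ and $c=(\hat x,\dots,\hat x)$. Lemma 5.1 turns the system into a game between two extra players, whose responses to $x$ map exactly onto the best responses in Lemma 4.2. This game therefore prices $C$, and Lemma 4.1 completes the proof. □

In particular, the games of Corollary 3.1 have reductions of polynomial size with two extra players, but not with one. By Theorem 3.1, the game between these two players cannot be made monotone without an exponential increase in $r$.

## 6. When One Extra Player Suffices

We now show that tangent cones are the only obstacle for a single extra player.

**Assumption 6.1** (Local Formulations)**.** The class $\mathcal C$ is tractable. Given $C\in\mathcal C$ and a vertex $z$ of $C$, an extended formulation of $T_C(z)$ can be computed in polynomial time.

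The extra player will locate $x$ in a small box and price a local model of $C$ there. The first lemma provides these models.

**Lemma 6.1.** *Let Assumption 6.1 hold and let $C\in\mathcal C$. One can compute a rational $\varepsilon>0$ in polynomial time with the following property. For every closed rational box $Q$ with sides of length at most $\varepsilon$, there is a polyhedron $C_Q\supseteq C$ such that*

- *(i) $C_Q\cap Q=C\cap Q$;*
- *(ii) every $v\in V(C)$ that is tight at a point of $C\cap Q$ lies in $V(C_Q)$;*
- *(iii) an integer matrix $A_Q$ with $W(C_Q)=\{w:A_Q(w,y,1)\le0\text{ for some }y\}$ can be computed in polynomial time.*

*Proof.* Describe $C$ by integral inequalities with entries bounded by a number $H$ of polynomial encoding length. By Cramer's rule, a nonzero slack at a vertex is at least $1/(n!\,H^n)$. Choose $\varepsilon$ with $(n+1)nH\varepsilon<1/(n!\,H^n)$.

If $C\cap Q=\emptyset$, let $C_Q$ be a closed half-space that contains $C$ and misses $Q$. It is found by separating $0$ from $C-Q$, over which we can optimize.

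Otherwise, compute $\bar y\in C\cap Q$ and write it as a convex combination of at most $n+1$ vertices of $C$. Let $z$ be a vertex with weight at least $1/(n+1)$, and put $C_Q:=z+T_C(z)$. A defining inequality that is tight or violated somewhere in $Q$ has slack at most $nH\varepsilon$ at $\bar y$. Its slack at $z$ is thus at most $(n+1)nH\varepsilon$, and hence zero. The inequality is therefore valid for $C_Q$, which proves (i). It also proves (ii), because $v$ is a non-negative combination of defining inequalities that are tight at the same point.

In both cases, we have an extended formulation of $C_Q$. Duality, as in (5), gives one of $V(C_Q)$ and hence one of $W(C_Q)$. □

Next, we show how a linear problem can read signs from its objective. Consider functions on $[0,1]^n$ of the recursive form

$$\ell_j(x)=a_j(x)+\sum_{i<j}B_{ji}\,\ell_i(x)^+,\qquad j\in[J], \tag{6}$$

with rational affine $a_j$ and integers $B_{ji}$. Define $\omega_j:=1+2\sum_{i>j}|B_{ij}|\omega_i$ for $j=J,\dots,1$. Let $Z$ be the set of all $(\alpha,\beta,\sigma)$ with $\alpha,\beta\ge0$, $\sigma\in[0,1]^J$, and

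$$\alpha_j+\beta_j=\omega_j+\sum_{i>j}B_{ij}\alpha_i,\qquad\sigma_j\le\alpha_j,\qquad1-\sigma_j\le\beta_j\qquad\text{for all }j. \tag{7}$$

**Lemma 6.2.** *Let $U$ be an explicitly described rational polytope whose projection onto the coordinates $(\alpha,\beta,\sigma)$ is $Z$. Let $f(x,u)$ be linear in $u$ with $|f|\le\bar f$ on $[0,1]^n\times U$. Given rational $\bar f,\tau>0$, one can compute $\eta>0$ in polynomial time such that, for all $x\in[0,1]^n$, every maximizer of $a(x)^\top\alpha+\eta f(x,u)$ over $U$ satisfies*

$$\ell_j(x)\ge\tau\implies\sigma_j=1,\qquad\ell_j(x)\le-\tau\implies\sigma_j=0 .$$

*Proof.* Substituting (6) and (7) gives

$$a(x)^\top\alpha=\sum_j\omega_j\ell_j(x)^+-G,\qquad G:=\sum_j\big(\alpha_j\ell_j(x)^-+\beta_j\ell_j(x)^+\big)\ge0 .$$

By backward induction, the right-hand side of the equation in (7) lies in $[1,2\omega_j]$. Going from $j=J$ to $j=1$, assign all of it to $\alpha_j$ and put $\sigma_j=1$ if $\ell_j(x)\ge0$. Otherwise, assign it to $\beta_j$ and put $\sigma_j=0$. This gives a point of $Z$ with $G=0$, which lifts to $U$. Hence every maximizer has $G\le2\eta\bar f$.

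Cramer's rule gives $\zeta>0$ of polynomial encoding length such that all positive coordinates of vertices of $U$ are at least $\zeta$. Put $\eta:=\tau\zeta/(4\bar f)$. If $\ell_j(x)\ge\tau$, then every maximizer has $\beta_j\le\zeta/2$. Thus $\beta_j=0$ at all optimal vertices and hence on the whole optimal face, which forces $\sigma_j=1$. The other case is symmetric. □

**Theorem 6.1.** *For a tractable class $\mathcal C$ of polytopes in unit cubes, the following are equivalent.*

- *(i) A reduction with one extra player can be computed in polynomial time for all games, with any number $N\ge1$ of players, that satisfy the Standing Assumption and have coupling polytopes from $\mathcal C$.*
- *(ii) Assumption 6.1 holds.*

*Proof.* Assume (i). Compute a reduction for $N=1$, $X^1=[0,1]^n$, and a given $C\in\mathcal C$. For a vertex $z$ of $C$, solving the extra player's linear problem gives a description of $R(z)$. Then (4) and (5) give an extended formulation of $T_C(z)$, which proves (ii).

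Now assume (ii). By Lemma 4.1, it suffices to construct one extra player who prices a given $C\in\mathcal C$. We use shifted copies as in Daskalakis et al. (2009), tent maps as in Beach et al. (2022), and linearized circuits as in Avis et al. (2019).

*Step 1: Locating $x$.* Take the least $L\ge1$ with $2^{1-L}\le\varepsilon$, where $\varepsilon$ comes from Lemma 6.1. For each shift $k\in\{0,\dots,n\}$ and each coordinate $i\in[n]$, define

$$t_0:=\frac{x_i}2+\frac{k\,2^{-L}}{n+1}\in[0,1],\qquad\ell_l:=2t_{l-1}-1,\qquad t_l:=1-|\ell_l|\qquad(l\in[L+1]),$$

and $\ell_{L+2}:=t_{L+1}-\frac1{2(n+1)}$. Since $|\ell|=2\ell^+-\ell$, these functions, taken over all $k$ and $i$, form a system (6). Let $Z$ be the associated polytope, and put $\tau:=2^{-L}/(4(n+1))$. We call the $\sigma$-variables of $\ell_1,\dots,\ell_L$ *address bits*, and the one of $\ell_{L+2}$ a *flag*.

By induction, $t_{L+1}=2^{L+1}\operatorname{dist}(t_0,2^{-L}\mathbb Z)$. If this number is positive, the signs of $\ell_1,\dots,\ell_L$ are the Gray code of the dyadic interval of length $2^{-L}$ that contains $t_0$. Thus each binary choice of the $nL$ address bits of a shift names a box in $x$-space with sides $2^{1-L}$. If the conclusion of Lemma 6.2 holds at $x$, we have two facts.

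(A) *If all flags of a shift are positive, then its address bits are binary and name a box containing $x$.* A positive flag gives $\ell_{L+2}>-\tau$, so $t_{L+1}\ge1/(4(n+1))$. From $t_{l+1}\le2|\ell_l|$ and $t_{l+1}\le2t_l$, we get $t_{L+1}\le2^L|\ell_l|$ for all $l\le L$. Hence $|\ell_l|\ge\tau$, and the address bits are the correct signs.

(B) *For some shift, all flags equal 1.* For fixed $i$, the $n+1$ values of $t_0$ are equally spaced modulo $2^{-L}$. At most one of them therefore has $t_{L+1}<1/(n+1)$. There are $n$ coordinates and $n+1$ shifts, so some shift has $\ell_{L+2}\ge\tau$ in every coordinate.

*Step 2: The strategy set.* For each shift $k$, take a Boolean circuit that maps the address bits of a box $Q$ to the binary digits of the positive and negative parts of $A_Q$, padded to a common format. Each wire gets a variable in $[0,1]$. Negations are written as $b=1-b'$, and conjunctions as

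$$b\le b',\qquad b\le b'',\qquad b\ge b'+b''-1 .$$

This system is feasible for all inputs in $[0,1]$, and it evaluates the circuit on binary inputs.

By Cramer's rule, there is an $M\ge1$ of polynomial encoding length such that, for all these boxes, the vector $y$ in Lemma 6.1(iii) can be chosen with $\|y\|\le M$. Add variables $\xi^k=(w^k,y^k,\varphi_k)$ with $\|\xi^k\|\le M\varphi_k$, and bound $\varphi_k$ from above by each flag of shift $k$. Finally, impose $A_Q\xi^k\le0$, where each product of a digit $b$ with a coordinate $\xi$ is replaced by a variable $\pi$ subject to

$$|\pi|\le Mb,\qquad|\pi-\xi|\le M(1-b).$$

For binary $b$, these constraints say $\pi=b\xi$.

All constraints together with $Z$ define a polytope $U$. The choice $\xi^k=0$ with all its product variables zero is always feasible, so $U$ projects onto $Z$. The extra player maximizes $a(x)^\top\alpha+\eta f(x,u)$, where $\eta$ comes from Lemma 6.2 and

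$$f(x,u):=\sum_{k=0}^n\sum_{\nu=0}^N(w^k_\nu)^\top\hat x,\qquad\bar f:=(n+1)^2(N+1)M .$$

Her outputs are $v_\nu:=\sum_k(w^k_0+w^k_\nu)$. The whole construction takes polynomial time.

*Step 3: The player prices $C$.* Fix $x\in[0,1]^n$ and $u\in R(x)$, and keep the $Z$-part of $u$ fixed. Let $\bar\varphi_k$ be the smallest flag of shift $k$. If $\bar\varphi_k=0$, then $w^k=0$. Otherwise, (A) gives a box $Q_k\ni x$, and the feasible values of $w^k$ form exactly the set $\bar\varphi_kW(C_{Q_k})$. The shifts are independent of each other. Hence $w^k/\bar\varphi_k$ is a best response of the player of Lemma 4.2 for $C_{Q_k}$.

Since $V(C_{Q_k})\subseteq V(C)$, all outputs lie in $V(C)$. Let $Q$ be the box of a shift from (B). Lemma 4.2 gives

$$v_\nu^\top\hat x=\sum_{k:\,\bar\varphi_k>0}\bar\varphi_k\,\delta_{C_{Q_k}}(x)\ge\delta_{C_Q}(x).$$

On $Q$, we have $\delta_{C_Q}\ge\kappa_Q\operatorname{dist}(\cdot,C)$ for some $\kappa_Q>0$. If $C_Q\cap Q=C\cap Q$ is non-empty, this follows from Hoffman's bound. Otherwise, it holds because $\delta_{C_Q}$ is continuous and positive on the compact set $Q$. Only finitely many boxes occur, so property (a) of Definition 4.1 holds.

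If $x\notin C$, then $x\notin C_{Q_k}$ for all $k$ with $\bar\varphi_k>0$, by Lemma 6.1(i). Lemma 4.2 then gives property (b).

If $x\in C$, then $f(x,u)=0$. Let $v_1,\dots,v_N$ be as in property (c). By Lemma 6.1(ii), we have $(0,v_1,\dots,v_N)\in W(C_Q)$. Use this point with $\varphi_k=1$ in the shift from (B), and put $\xi^k=0$ in all other shifts. The payoff is unchanged, so this is a best response with the required outputs. □

**Corollary 6.1.** *Let the players share the constraint that $x$ lies in the matching polytope $C$ of a graph, with the edges divided among them arbitrarily and $C\cap X\ne\emptyset$. Then a reduction with one extra player can be computed in polynomial time.*

*Proof.* Matching polytopes form a tractable class (Edmonds 1965). Take two copies of the graph and join corresponding nodes. The perfect matching polytope of the new graph projects onto $C$, and every matching lifts to a perfect matching. Tangent cones commute with linear maps. It thus suffices to verify Assumption 6.1 for perfect matching polytopes, which is a result of Ventura and Eisenbrand (2003).

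We recall the reason. At a perfect matching $M$, the tight constraints are the degree equations, $y_e\ge0$ for $e\notin M$, and $y(\delta(S))\ge1$ for the cuts that contain exactly one edge $ab\in M$. For fixed $ab$, delete this edge and contract the other edges of $M$. By the max-flow min-cut theorem, the corresponding cut constraints say that the capacities $y$ admit an $a$–$b$ flow of value at least $1-y_{ab}$. One flow per edge of $M$ gives the required formulation, and Theorem 6.1 applies. □

By Rothvoss (2017), every linear description of the matching polytope of a complete graph has exponentially many inequalities, even with auxiliary variables. The extra player of Corollary 6.1 therefore cannot be obtained by assigning multipliers to a reformulation of the constraints.

## 7. Conclusion

We studied objective-independent reductions with linear prices for GNEPs whose polyhedral constraints are shared or always feasible. In this setting, the number of extra players matters. The size of a multiplier player is governed by a global description of the constraints. For polynomially separable constraints, a general single player needs only descriptions of the tangent cones, and two interacting players need no further assumption. Each of these steps can reduce the size from $2^{\Omega(\sqrt n)}$ to a polynomial.

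Our constructions encode entire algorithms and are not meant for computation. It would be useful to find direct reductions for specific constraints such as matching polytopes or polymatroids. The lower bound also leaves open how much a single extra player gains if her prices may depend nonlinearly on her strategy.
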